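\documentclass[leqno,11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pe}{\mathbb{P}}
\newcommand{\X}{\mathscr{X}}
\newcommand{\PP}{\mathcal{P}^{\downarrow}_{1}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eqd}{\overset{d}{=}}

\title{Power Tempered Coagulations of Two-Parameter\\
Poisson-Dirichlet Processes by Rescaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ho, James and Lau (2006) extended the coagulation-fragmentation duality of
Pitman (1999) by identifying $PD(\alpha,\theta)$ coagulated by a power
tempered Poisson-Kingman law $PK(\rho,\gamma_{\theta/\alpha})$, together with
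the reverse kernel. Here $0<\alpha<1$, $\theta>-\alpha$, and $\rho$ is an
infinite L\'evy measure whose Poisson points have a sum $T$ with
$\E[T^{-\theta/\alpha}]<\infty$. Their proof rests on two formulas for
generalized Cauchy-Stieltjes transforms. We give a short proof that uses only
textbook properties of Poisson processes. A stable random measure, with atoms
sampled from the coagulating measure, is multiplied by $T^{1/\alpha}$. One
line gives the Laplace functional of the result. Its total mass is a product
of two independent variables, so tempering it tempers each factor separately.
Positive, negative and zero values of $\theta$ are treated at once. The
reweighting step was used for stable coagulators by Ho, James and Lau (2025).

\medskip\noindent\emph{Keywords and phrases.} Change of measure,
coagulation-fragmentation, exchangeable partitions, Poisson-Kingman models,
two-parameter Poisson-Dirichlet.
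\end{abstract}

\section{Introduction}

Write $\PP$ for the set of non-increasing, non-negative sequences with sum
one, and $RANK$ for decreasing rearrangement. Let $V$ and $q$ be independent
random elements of $\PP$ with laws $P$ and $Q$. Given both, draw i.i.d.\
labels $N_1,N_2,\ldots$ with $\Pe(N_i=j\mid V,q)=q_j$, and merge the masses
that carry the same label:
\begin{equation}\label{coag}
W=RANK\Big(\sum_{i}V_i\,I(N_i=j),\ j\ge1\Big).
\end{equation}
The law $R$ of $W$ is \emph{$P$ coagulated by $Q$}, and the conditional law
of $W$ given $V$ is the kernel $Q$-$COAG$; see Pitman (2006, Chapter 5). The
duality problem asks for $R$ and for the reverse, or fragmentation, kernel,
which is the conditional law of $V$ given $W$.

For $0<\alpha<1$, $0\le\beta<1$ and $\theta>-\alpha\beta$, Theorem 12 of
Pitman (1999) gives the solution
\begin{equation}\label{pitman}
PD(\alpha,\theta)\quad
\begin{array}{c}
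\xrightarrow{\quad PD(\beta,\theta/\alpha)\text{-}COAG\quad}\\
\xleftarrow[\quad PD(\alpha,-\alpha\beta)\text{-}FRAG\quad]{}
\end{array}
\quad PD(\alpha\beta,\theta).
\end{equation}
The lower arrow splits each mass by an independent $PD(\alpha,-\alpha\beta)$
sequence. Ho, James and Lau (2006, Theorem 5.1), hereafter HJL, solved the
problem for $P=PD(\alpha,\theta)$, $0<\alpha<1$, $\theta>-\alpha$,
$\theta\ne0$, and any power tempered Poisson-Kingman law
$Q=PK(\rho,\gamma_{\theta/\alpha})$. They combine the transform identity of
Vershik, Yor and Tsilevich (2004) with one of James (2002), which they extend
to negative orders, and then identify a law from its Cauchy-Stieltjes
transform of order $\theta$. That transform is constant when $\theta=0$, so
this case is a separate theorem in their paper.

We prove both theorems without any of these tools. The idea fits in two
displays. Let $\mu$ be the Poisson-Kingman measure before tempering, with
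total mass $T$. Let $(J_i)$ be the jumps on $[0,1]$ of an independent
$\alpha$-stable subordinator, with sum $T_\alpha$. Sample points $\xi_i$ from
$\mu/T$ and put
\[
L=T^{1/\alpha}\sum_i J_i\delta_{\xi_i}.
\]
Writing $|L|$ for the total mass of $L$, one has
\[
\E[\e^{-L(g)}\mid\mu]=\e^{-\mu(g^\alpha)}
\qquad\text{and}\qquad
|L|^{-\theta}=T_\alpha^{-\theta}\cdot T^{-\theta/\alpha}.
\]
The first equation identifies the law of $L$. The second says that tempering
$L$ by $\theta$ is the same as tempering the stable jumps by $\theta$ and,
independently, $\mu$ by $\theta/\alpha$. This proves the composition identity
at the heart of the theorem. The explicit partition probabilities then come
from one standard formula, whose three-line proof we include, and Bayes' rule.

The ingredients have a history. The description of $PD(\alpha,\theta)$ as a
tempered stable law is in Pitman and Yor (1997). Stable scaling is the known
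route when $\theta=0$; see Bertoin and Le Gall (2003), Pitman (2006,
Chapter 5) and HJL, Section 6. HJL also record the product form of $|L|$, but
draw from it only a density and a normalizing constant. The closest argument
is that of Ho, James and Lau (2025, Proposition 3.1 and Remark 3.2). They
start from the case $\theta=0$ of \eqref{pitman}, reweight by a function of
the total mass, and observe that a power keeps the two stable factors
independent. Our reweighting step is that one. What we add is the rescaled
construction of $L$. It needs no coagulation result as input, no local times,
no random time change and no conditional laws given the total mass. It also
uses nothing about the structure of $\mu$, and so it reaches the full theorem.

Other related work includes James (2010a), on products of tempered stable
variables and \eqref{pitman}, and James (2010b), on dependent generalized
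gamma bridges. James (2025) obtains dualities for general composed
subordinators, with generally dependent coagulators, from a system of four
coupled mixed Poisson processes.

The proof consists of Lemma~\ref{eppf}, Section~\ref{rescale} and the few
lines after Theorem~\ref{main}. The rest is notation and examples.

\section{Construction of Power Tempered Poisson-Kingman Measures}

Let $H$ be a probability measure on a Polish space $\X$; it may have atoms.
Call a measure $\rho$ on $(0,\infty)$ \emph{admissible} if it has infinite
total mass and $\psi(\lambda)=\int(1-\e^{-\lambda s})\rho(ds)$ is finite for
$\lambda>0$. This includes all the L\'evy densities considered by HJL. For
$m\ge1$ set
\[
\kappa_m(\lambda)=(-1)^{m-1}\psi^{(m)}(\lambda)
=\int_0^\infty s^m\e^{-\lambda s}\rho(ds).
\]
Let $\Delta_1\ge\Delta_2\ge\cdots$ be the points of a Poisson process with
intensity $\rho$, let $(Z_j)$ be an independent i.i.d.\ sequence with law
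$H$, and put
\begin{equation}\label{mu}
\mu=\sum_j\Delta_j\delta_{Z_j},\qquad T=\sum_j\Delta_j.
\end{equation}
Then $0<T<\infty$ almost surely.

We use three facts, all in Last and Penrose (2017). First, for measurable
$g\ge0$ and $\mu(g)=\int g\,d\mu$,
\begin{equation}\label{laplace}
\E[\e^{-\mu(g)}]=\exp\Big(-\int_\X\psi(g(x))H(dx)\Big).
\end{equation}
Second, the Laplace functional of a random measure determines its law. Third,
the multivariate Mecke formula (their Theorem 4.4) gives, for measurable
$f\ge0$,
\begin{equation}\label{mecke}
\E\sum_{\ne}f(\Delta_{i_1},\ldots,\Delta_{i_k};T)
=\int\E f(s_1,\ldots,s_k;T+s_1+\cdots+s_k)\,\rho(ds_1)\cdots\rho(ds_k),
\end{equation}
where $\sum_{\ne}$ runs over $k$-tuples of distinct indices.

\subsection{Tempering and partition probabilities}

Let $M$ be a random measure whose total mass $|M|$ lies in $(0,\infty)$ almost
surely, and write $\overline M=M/|M|$. When $\E[|M|^{-\eta}]<\infty$, the
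\emph{tempered} measure $M^{(\eta)}$ is defined in law by
\[
\E[h(M^{(\eta)})]=\E[|M|^{-\eta}h(M)]\,/\,\E[|M|^{-\eta}],\qquad h\ge0.
\]
For the measure \eqref{mu}, put $m_\eta(\rho)=1/\E[T^{-\eta}]$ and
$P_{\rho,\eta}=\overline{\mu^{(\eta)}}$; this is the $P_{K,\eta}$ of HJL. The
law of $(\Delta_j/T)$ under the weight $m_\eta(\rho)T^{-\eta}$ is
$PK(\rho,\gamma_\eta)$. The weight does not involve the $Z_j$, so
$P_{\rho,\eta}$ places $PK(\rho,\gamma_\eta)$ masses at independent i.i.d.\
points with law $H$.

Given a random $V\in\PP$, draw i.i.d.\ indices $I_1,I_2,\ldots$ from $V$, and
partition $\{1,\ldots,n\}$ according to the values of $I_1,\ldots,I_n$. A
specified partition with block sizes $n_1,\ldots,n_k$ has probability
\[
p(n_1,\ldots,n_k)=\E\sum_{\ne}V_{i_1}^{n_1}\cdots V_{i_k}^{n_k}.
\]
This is the exchangeable partition probability function (EPPF). By the strong
law of large numbers, $V$ is the ranked sequence of limiting block
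frequencies, so the EPPF determines its law. The next formula is known; see
Pitman (2003) and James (2002).

\begin{lem}\label{eppf}
If $\rho$ is admissible, $\eta>-1$ and $\E[T^{-\eta}]<\infty$, then
$PK(\rho,\gamma_\eta)$ has EPPF
\begin{equation}\label{pk}
p_{\rho,\eta}(n_1,\ldots,n_k)=\frac{m_\eta(\rho)}{\Gamma(\eta+n)}
\int_0^\infty\lambda^{\eta+n-1}\e^{-\psi(\lambda)}
\prod_{r=1}^k\kappa_{n_r}(\lambda)\,d\lambda .
\end{equation}
\end{lem}

\begin{proof}
Put $D=\sum_{\ne}\Delta_{i_1}^{n_1}\cdots\Delta_{i_k}^{n_k}$, so that the EPPF
is $m_\eta(\rho)\E[T^{-\eta-n}D]$. By \eqref{mecke},
$\E[\e^{-\lambda T}D]=\e^{-\psi(\lambda)}\prod_r\kappa_{n_r}(\lambda)$.
Multiply by $\lambda^{\eta+n-1}/\Gamma(\eta+n)$ and integrate over
$\lambda>0$. Since $\eta+n>0$, Tonelli's theorem turns the left side into
$\E[T^{-\eta-n}D]$.
\end{proof}

\subsection{Poisson-Dirichlet laws}

For $0<\alpha<1$, the stable L\'evy measure
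$\rho_\alpha(ds)=\alpha s^{-\alpha-1}ds/\Gamma(1-\alpha)$ has
$\psi(\lambda)=\lambda^\alpha$. We write $(J_i)$ for its ranked Poisson points
and $T_\alpha$ for their sum. For $\theta>-\alpha$,
\[
PD(\alpha,\theta)=PK(\rho_\alpha,\gamma_\theta),\qquad
c_{\alpha,\theta}:=\frac1{\E[T_\alpha^{-\theta}]}
=\frac{\Gamma(\theta+1)}{\Gamma(\theta/\alpha+1)} .
\]
The value of the constant is the case $n=1$ of the preceding computation,
where $D=T_\alpha$. With $(x)_m=x(x+1)\cdots(x+m-1)$ we have
$\kappa_m(\lambda)=\alpha(1-\alpha)_{m-1}\lambda^{\alpha-m}$, and \eqref{pk}
becomes the familiar
\begin{equation}\label{pd}
p_{\alpha,\theta}(n_1,\ldots,n_k)
=\frac{\prod_{r=1}^{k-1}(\theta+r\alpha)}{(\theta+1)_{n-1}}
\prod_{r=1}^k(1-\alpha)_{n_r-1}.
\end{equation}
For $\theta>0$, the law $PD(0,\theta)$ has EPPF \eqref{pd} with $\alpha=0$.

\section{Rescaled Compositions}\label{rescale}

Let $V\in\PP$ be random, and let $\tau$ be an independent random probability
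measure on $\X$. Their \emph{composition} is
\[
V\circ\tau=\sum_iV_i\delta_{\xi_i},\qquad
\text{where, given $(V,\tau)$, the $\xi_i$ are i.i.d.\ with law $\tau$.}
\]
As in HJL, we write $P_{\alpha,\theta}\circ\tau$ when
$V\sim PD(\alpha,\theta)$. On $[0,1]$ this is composition of distribution
functions. Indeed, if $G$ is the distribution function of $\tau$ and
$\xi_i=G^{-1}(U_i)$ with $U_i$ uniform, then
$(V\circ\tau)[0,x]=\sum_iV_iI(U_i\le G(x))$.

\subsection{A generic identity for $P_{\alpha,\theta}\circ\tau$}

In the following proposition $\mu$ need not be of the form \eqref{mu}.

\begin{prop}\label{key}
Let $0<\alpha<1$ and $\theta>-\alpha$. Let $\mu$ be a random measure on $\X$
whose total mass $T$ lies in $(0,\infty)$ almost surely and satisfies
$\E[T^{-\theta/\alpha}]<\infty$. There is a random measure $L$ with
\[
\E[\e^{-L(g)}]=\E[\e^{-\mu(g^\alpha)}]\qquad\text{for all measurable }g\ge0.
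\]
It satisfies $\E[|L|^{-\theta}]=\E[T^{-\theta/\alpha}]/c_{\alpha,\theta}$ and
\[
P_{\alpha,\theta}\circ\overline{\mu^{(\theta/\alpha)}}\ \eqd\
\overline{L^{(\theta)}} .
\]
\end{prop}

\begin{proof}
Take the stable points $J=(J_i)$ independent of $\mu$. Given $(J,\mu)$, let
the $\xi_i$ be i.i.d.\ with law $\mu/T$, and set
$L=T^{1/\alpha}\sum_iJ_i\delta_{\xi_i}$. Condition on $\mu$ and apply
\eqref{laplace} to $\sum_iJ_i\delta_{\xi_i}$, with base measure $\mu/T$ and
test function $T^{1/\alpha}g$:
\[
\E[\e^{-L(g)}\mid\mu]
=\exp\Big(-\int_\X\big(T^{1/\alpha}g(x)\big)^\alpha\,\frac{\mu(dx)}{T}\Big)
=\e^{-\mu(g^\alpha)}.
\]
Thus $L$ has the required Laplace functional. Next,
\[
|L|^{-\theta}=T_\alpha^{-\theta}\cdot T^{-\theta/\alpha},
\]
and independence gives the value of $\E[|L|^{-\theta}]$.

Reweight the underlying probability by $|L|^{-\theta}/\E[|L|^{-\theta}]$. By
definition, $L$ now has the law of $L^{(\theta)}$. The weight is a function of
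$J$ times a function of $\mu$. So $J$ and $\mu$ remain independent,
$(J_i/T_\alpha)$ has law $PD(\alpha,\theta)$, and $\mu$ has the law of
$\mu^{(\theta/\alpha)}$. The weight depends only on $(J,\mu)$, so the
conditional law of $(\xi_i)$ is unchanged. Hence
$\overline L=\sum_i(J_i/T_\alpha)\delta_{\xi_i}$ is now a version of
$P_{\alpha,\theta}\circ\overline{\mu^{(\theta/\alpha)}}$.
\end{proof}

\subsection{Masses and partitions}\label{dictionary}

We recall how to pass from compositions to coagulations and partitions, as in
Pitman (1999; 2006, Lemma 5.18), and include the arguments. Let $V,q,N,W$ be
as in \eqref{coag}. Put $\tau=\sum_jq_j\delta_{Z_j}$, where the $Z_j$ are
i.i.d., non-atomic and independent of everything else. We may take
$\xi_i=Z_{N_i}$. The $Z_j$ are almost surely distinct, so
\begin{equation}\label{ranked}
W\text{ is the ranked sequence of atom masses of }V\circ\tau .
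\end{equation}

Given $(V,q,N)$, draw i.i.d.\ indices $I_1,I_2,\ldots$ from $V$. Let $\Pi_n$
and $\Pi'_n$ be the partitions of $\{1,\ldots,n\}$ by the values of $I_r$ and
of $N_{I_r}$, respectively. They are samples from $V$ and $W$, so their EPPFs
are $p_P$ and $p_R$, those of $P$ and $R$. Let $A=\{A_1,\ldots,A_K\}$ be a
partition of $\{1,\ldots,n\}$ that refines $B=\{B_1,\ldots,B_k\}$, and write
\begin{equation}\label{sizes}
a_\ell=\#A_\ell,\qquad b_i=\#B_i,\qquad j_i=\#\{\ell:A_\ell\subseteq B_i\}.
\end{equation}
The sequence $(I_r)$ is independent of $(q,N)$. On $\{\Pi_n=A\}$ the $K$
blocks have distinct indices, so their labels form a sample of size $K$ from
$q$. Therefore
\begin{equation}\label{bayes}
\Pe(\Pi_n=A\mid\Pi'_n=B)
=\frac{p_P(a_1,\ldots,a_K)\,p_Q(j_1,\ldots,j_k)}{p_R(b_1,\ldots,b_k)}
\end{equation}
whenever the denominator is positive. Together with $p_R$, these probabilities
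determine the joint law of $(\Pi_n,\Pi'_n)_{n\ge1}$, and hence that of the
ranked limiting frequencies $(V,W)$. So they determine the fragmentation
kernel up to an $R$-null set.

\section{Recovering Pitman's Diagram}

As a first illustration, let $0<\alpha,\beta<1$ and $\theta>-\alpha\beta$. Take
$\mu$ as in \eqref{mu}, with $\rho=\rho_\beta$ and $H$ non-atomic. Then
$\E[\e^{-\mu(g^\alpha)}]=\exp(-\int g^{\alpha\beta}dH)$, so the measure $L$ of
Proposition~\ref{key} is stable with index $\alpha\beta$. That proposition and
\eqref{ranked} give the upper arrow of \eqref{pitman}.

For the lower arrow, substitute \eqref{pd} in \eqref{bayes}. The factors that
contain $\theta$ cancel, leaving
\[
\frac{p_{\alpha,\theta}(a_1,\ldots,a_K)\,p_{\beta,\theta/\alpha}(j_1,\ldots,j_k)}
{p_{\alpha\beta,\theta}(b_1,\ldots,b_k)}
=\prod_{i=1}^k p_{\alpha,-\alpha\beta}(a_\ell:A_\ell\subseteq B_i).
\]
Thus the blocks are split independently according to
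$PD(\alpha,-\alpha\beta)$. This cancellation is Pitman's. It remains valid for
$\beta=0$ and $\theta>0$, where summing over $A$ also identifies the
coagulated law.

\section{$PD(\alpha,\theta)$ Coagulated by $PK(\rho,\gamma_{\theta/\alpha})$}

Let $\rho$ be admissible and $0<\alpha<1$. Define
$\tilde\rho(\cdot)=\int\Pe(s^{1/\alpha}T_\alpha\in\cdot)\,\rho(ds)$. This
measure has infinite total mass, and
\[
\int(1-\e^{-\lambda x})\,\tilde\rho(dx)
=\int(1-\e^{-s\lambda^\alpha})\,\rho(ds)=\psi(\lambda^\alpha).
\]
So $\tilde\rho$ is admissible, and its functions $\kappa_m$ are
\[
\kappa_{\alpha,m}(\lambda)=(-1)^{m-1}\frac{d^m}{d\lambda^m}\psi(\lambda^\alpha).
\]
Let $L_{\alpha,0}$ be the measure \eqref{mu} built from $\tilde\rho$ and $H$.
Its Laplace functional is $\exp(-\int\psi(g^\alpha)\,dH)$, which is how HJL
define it. The remaining objects in their theorem are
\[
S_{\alpha,\theta}=\overline{L_{\alpha,0}^{(\theta)}}=P_{\tilde\rho,\theta},
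\qquad PS(\rho,\alpha,\theta)=PK(\tilde\rho,\gamma_\theta).
\]

\begin{thm}[HJL, Theorems 5.1 and 6.1]\label{main}
Let $0<\alpha<1$ and $\theta>-\alpha$, and let $\rho$ be admissible with
$\E[T^{-\theta/\alpha}]<\infty$. Then $S_{\alpha,\theta}$ is well defined,
$m_\theta(\tilde\rho)=c_{\alpha,\theta}m_{\theta/\alpha}(\rho)$, and the
following hold.
\begin{enumerate}
\item[(i)] Coagulating $PD(\alpha,\theta)$ by $PK(\rho,\gamma_{\theta/\alpha})$
gives the law $PS(\rho,\alpha,\theta)$, whose EPPF is
\begin{equation}\label{ps}
p_{\tilde\rho,\theta}(b_1,\ldots,b_k)
=\frac{c_{\alpha,\theta}m_{\theta/\alpha}(\rho)}{\Gamma(\theta+n)}
\int_0^\infty\lambda^{\theta+n-1}\e^{-\psi(\lambda^\alpha)}
\prod_{i=1}^k\kappa_{\alpha,b_i}(\lambda)\,d\lambda .
\end{equation}
\item[(ii)] For every $H$, with or without atoms,
$P_{\alpha,\theta}\circ P_{\rho,\theta/\alpha}\eqd S_{\alpha,\theta}$.
\item[(iii)] The fragmentation kernel is determined by the conditional
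probabilities $\Pe(\Pi_n=A\mid\Pi'_n=B)$. For $A$ refining $B$, in the
notation \eqref{sizes}, these equal
\[
p_{\alpha,\theta}(a_1,\ldots,a_K)\,
\frac{\Gamma(\frac\theta\alpha+1)\Gamma(\theta+n)}
{\Gamma(\frac\theta\alpha+K)\Gamma(\theta+1)}\,
\frac{\int_0^\infty\lambda^{\theta/\alpha+K-1}\e^{-\psi(\lambda)}
\prod_{i=1}^k\kappa_{j_i}(\lambda)\,d\lambda}
{\int_0^\infty\lambda^{\theta+n-1}\e^{-\psi(\lambda^\alpha)}
\prod_{i=1}^k\kappa_{\alpha,b_i}(\lambda)\,d\lambda}.
\]
\end{enumerate}
\end{thm}

\begin{proof}
Apply Proposition~\ref{key} to the measure \eqref{mu}. By \eqref{laplace},
$\E[\e^{-\mu(g^\alpha)}]=\exp(-\int\psi(g^\alpha)\,dH)$, so
$L\eqd L_{\alpha,0}$. This gives the value of $m_\theta(\tilde\rho)$ and
proves (ii).

Take $H$ non-atomic and rank the atom masses on both sides of (ii). By
\eqref{ranked} we obtain the law in (i). Formula \eqref{ps} is
Lemma~\ref{eppf} for $(\tilde\rho,\theta)$.

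For (iii), use \eqref{bayes}. The denominator is \eqref{ps}, which is
positive, and $p_Q$ is given by Lemma~\ref{eppf} for $(\rho,\theta/\alpha)$,
since $\theta/\alpha>-1$. The factor $m_{\theta/\alpha}(\rho)$ cancels, and
$1/c_{\alpha,\theta}=\Gamma(\theta/\alpha+1)/\Gamma(\theta+1)$.
\end{proof}

\begin{rem}
The sign of $\theta$ played no role. For $\theta=0$ the weight in
Proposition~\ref{key} equals one, and the moment condition is empty.
\end{rem}

\subsection{Dirichlet coagulators}

Let $\nu>0$ and $\rho(ds)=\nu s^{-1}\e^{-s}ds$. Then
$\psi(\lambda)=\nu\log(1+\lambda)$ and
$\kappa_m(\lambda)=\nu(m-1)!\,(1+\lambda)^{-m}$. For $-1<\eta<\nu$ we have
$m_\eta(\rho)=\Gamma(\nu)/\Gamma(\nu-\eta)$, and the beta integral reduces
\eqref{pk} to $p_{0,\nu}$. Hence $PK(\rho,\gamma_\eta)=PD(0,\nu)$ throughout
this range, an invariance that HJL take from James (2005).

Theorem~\ref{main} therefore applies to $PD(\alpha,\theta)$ coagulated by
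$PD(0,\nu)$ whenever $0<\alpha<1$, $\theta>-\alpha$ and
$\nu>\max(0,\theta/\alpha)$. The coagulated law is
$PK(\tilde\rho,\gamma_\theta)$, where $\tilde\rho$ has the Linnik exponent
$\nu\log(1+\lambda^\alpha)$. This is the law in Proposition 5.1 of HJL. Their
exponent differs by a deterministic scaling of the measure, which disappears
on normalizing.

\section{Some Comments on the Combinatorial Route}

HJL remark that it looks hard to obtain the coagulated EPPF by summing the
numerator of \eqref{bayes} over $A$. The proof above avoids this sum. It can
nevertheless be evaluated, which gives an independent check of \eqref{ps}.

Under the hypotheses of Theorem~\ref{main}, insert \eqref{pd} and \eqref{pk}
in that numerator and substitute $\lambda=u^\alpha$. The result is
\[
\frac{c_{\alpha,\theta}m_{\theta/\alpha}(\rho)}{\Gamma(\theta+n)}
\int_0^\infty u^{\theta+n-1}\e^{-\psi(u^\alpha)}
\prod_{i=1}^k\Big[\kappa_{j_i}(u^\alpha)
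\prod_{\ell:A_\ell\subseteq B_i}\alpha(1-\alpha)_{a_\ell-1}u^{\alpha-a_\ell}\Big]du .
\]
Fa\`a di Bruno's formula states that
$(f\circ h)^{(b)}=\sum_\pi(f^{(\#\pi)}\circ h)\prod_{C\in\pi}h^{(\#C)}$, the
sum being over partitions $\pi$ of a set with $b$ elements. Take $f=\psi$ and
$h(u)=u^\alpha$. Every term has sign $(-1)^{b-1}$, so the $i$th bracket,
summed over all partitions of $B_i$, equals $\kappa_{\alpha,b_i}(u)$. This
recovers \eqref{ps}. Joint partition laws for general composed subordinators
are developed in James (2025).

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}
\setlength{\itemsep}{1pt}}\small

\item \textsc{Bertoin, J. and Le Gall, J.-F.} (2003). Stochastic flows
associated to coalescent processes. \emph{Probab. Theory Related Fields}
\textbf{126} 261--288.

\item \textsc{Ho, M.-W., James, L. F. and Lau, J. W.} (2006). Coagulation
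fragmentation laws induced by general coagulations of two-parameter
Poisson-Dirichlet processes. arXiv:math/0601608.

\item \textsc{Ho, M.-W., James, L. F. and Lau, J. W.} (2025). Inverse
clustering of Gibbs partitions via independent fragmentation and dual
dependent coagulation operators. \emph{J. Appl. Probab.},
doi:10.1017/jpr.2025.28. Numbering as in arXiv:2211.11223.

\item \textsc{James, L. F.} (2002). Poisson process partition calculus with
applications to exchangeable models and Bayesian nonparametrics.
arXiv:math/0205093.

\item \textsc{James, L. F.} (2005). Functionals of Dirichlet processes, the
Cifarelli-Regazzini identity and Beta-Gamma processes. \emph{Ann. Statist.}
\textbf{33} 647--660.

\item \textsc{James, L. F.} (2010a). Lamperti-type laws. \emph{Ann. Appl.
Probab.} \textbf{20} 1303--1340.

\item \textsc{James, L. F.} (2010b). Coag-Frag duality for a class of stable
Poisson-Kingman mixtures. arXiv:1008.2420.

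\item \textsc{James, L. F.} (2025). Coagulation-fragmentation duality of
infinitely exchangeable partitions from coupled mixed Poisson species sampling
models. arXiv:2508.18668.

\item \textsc{Last, G. and Penrose, M.} (2017). \emph{Lectures on the Poisson
Process}. Cambridge University Press.

\item \textsc{Pitman, J.} (1999). Coalescents with multiple collisions.
\emph{Ann. Probab.} \textbf{27} 1870--1902.

\item \textsc{Pitman, J.} (2003). Poisson-Kingman partitions. In
\emph{Statistics and Science: A Festschrift for Terry Speed}, IMS Lecture
Notes Monogr. Ser. \textbf{40} 1--34.

\item \textsc{Pitman, J.} (2006). \emph{Combinatorial Stochastic Processes}.
Lecture Notes in Math. \textbf{1875}. Springer.

\item \textsc{Pitman, J. and Yor, M.} (1997). The two-parameter
Poisson-Dirichlet distribution derived from a stable subordinator. \emph{Ann.
Probab.} \textbf{25} 855--900.

\item \textsc{Vershik, A. M., Yor, M. and Tsilevich, N. V.} (2004). On the
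Markov-Krein identity and quasi-invariance of the gamma process. \emph{J.
Math. Sci.} \textbf{121} 2303--2310.
\end{list}

\end{document}
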